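\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cshd}{\diag\left[\nabla^2_c f(x^0;S)\right]}
\newcommand{\diagth}{\diag[\nabla^2 f(x^0)]}

\begin{document}
\title{Approximating the diagonal of a Hessian: how many directions are needed when the sample set is not lonely}
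\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{centered simplex Hessian diagonal} is known to be $\mathcal{O}(\Delta_S^2)$ accurate when the matrix of directions $S$ has full row rank and is \emph{lonely}, meaning that each direction moves a single coordinate. We determine what it costs to move several coordinates at once. If the directions link the $n$ coordinates into $c$ connected groups, then the approximation converges for all smooth functions only if there are at least $2n-c$ directions. This bound is sharp, and all matrices attaining it are described. In particular, no minimal positive basis works when $n\ge3$. For $n\ge 3$, a suitable set of $2n-1$ directions, one of which moves every coordinate, exists if and only if there is a Hadamard matrix of order $n$. If every direction moves every coordinate, then $\lceil 5n/2\rceil-2$ directions are necessary and $3n+o(n)$ are sufficient.
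\end{abstract}

\noindent{\bf Keywords:} centered simplex Hessian diagonal; lonely matrix; positive basis; Hadamard matrix; conference matrix; derivative-free optimization.

\section{Introduction}

Many methods in derivative-free optimization build approximate derivatives from function values on a sample set \cite{AH,CSV}. The \emph{generalized centered simplex gradient} (GCSG) uses the points $x^0\pm s^i$, where $s^1,\dots,s^k$ are the columns of a matrix $S\in\R^{n\times k}$. Its error is $\mathcal{O}(\Delta_S^2)$ whenever $S$ has full row rank, where $\Delta_S$ is the radius of the sample set \cite{HJP1}. The directions may therefore be chosen with other goals in mind. For instance, they may form the positive basis polled by a direct search method, or move many coordinates at once to reduce the effect of noise.

Together with $f(x^0)$, the same function values give an estimate of the diagonal of the Hessian. Coope and Tappenden \cite{CT} derived such estimates for four sample sets. Jarry-Bolduc \cite{JB} defined the \emph{centered simplex Hessian diagonal} (CSHD) for an arbitrary $S$, and proved that it is $\mathcal{O}(\Delta_S^2)$ accurate when $S$ is a lonely matrix with full row rank. For other matrices, the error bound in \cite{JB} contains a term that does not shrink with $\Delta_S$. The experiments in \cite{JB} also contain a curious case. The regular minimal positive basis is not lonely and performs poorly in $\R^3$, yet it performs about as well as the coordinate basis in $\R^2$.

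Later work treats other estimators. Generalized simplex Hessians are studied in \cite{HJP2}, and are adapted to prescribed entries of the Hessian in \cite{JP}. Chen, Hare and Roberts \cite{CHR} show that three quadratic models built on the points $x^0\pm s^i$ have accurate curvature along the directions $s^i$. When all coordinates are perturbed at once, the off-diagonal entries can be cancelled in expectation \cite{YC}, or over a cycle of $3^n$ deterministic directions \cite{PBBFM}. To our knowledge, no result describes how large a sample set must be for the CSHD to converge when it is not lonely.

In this paper, we answer this question. Call $S$ \emph{exact} if the CSHD over $S$ makes no error on quadratic functions. Exact matrices give $\mathcal{O}(\Delta_S^2)$ accuracy, and no other matrix gives convergence for all smooth functions. Join two coordinates when some direction moves both, and let $c$ be the number of connected components of the resulting graph. Our main results are that an exact matrix has at least $2n-c$ columns, and that the matrices attaining this bound are assembled from Hadamard matrices, $2\times 3$ blocks and lonely columns. We then consider matrices with no zero entry. These need at least $\lceil5n/2\rceil-2$ columns, and we construct examples with $3n+o(n)$ columns.

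Several ingredients come from the design of experiments. The criterion for exactness in Theorem \ref{thm:crit} is elementary, and amounts to the vanishing of an alias matrix in the sense of \cite{BD}. Combining a two-level orthogonal design with axial points is the idea behind composite designs \cite{DL,Hartley}, and conference matrices are used to build screening designs in \cite{XLB}. The contributions here are the two lower bounds, the classification, and the construction without zero entries.

Section \ref{sec:prel} fixes the notation. Section \ref{sec:exact} gives the criterion and the error bound. Section \ref{sec:count} proves the bound $2n-c$ and classifies the case of equality, and Section \ref{sec:dense} deals with matrices with no zero entry. Examples are given in Section \ref{sec:ex}, and Section \ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prel}

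We write $[n]=\{1,\dots,n\}$ and use the Euclidean inner product $\langle\cdot,\cdot\rangle$, its norm, and the induced matrix norm. The coordinate vectors are $e^1,\dots,e^n$, and $\one$ is a vector of ones. The Moore--Penrose pseudoinverse of $A$ is $A^\dagger$, and $\diag[A]$ is the vector of diagonal entries of $A$. The entrywise product is denoted by $\odot$. For vectors, we shorten $u\odot v$ to $uv$ and $u\odot u$ to $u^2$.

Throughout, $S=\bbm s^1&\cdots&s^k\ebm\in\R^{n\times k}$ has nonzero columns, which need not be distinct. We set $W=S\odot S$ and $\Delta_S=\max_i\Vert s^i\Vert$. The rows of $S$ are denoted by $r_1,\dots,r_n$ and are viewed as vectors in $\R^k$. Define
\[
\D=\spn\{r_a^2: a\in[n]\},\qquad \N=\spn\{r_ar_b: a\ne b\}.
\]

\begin{df}[Centered simplex Hessian diagonal \cite{JB}]
Let $\varepsilon_f(x^0;S)\in\R^k$ have entries $f(x^0+s^i)+f(x^0-s^i)-2f(x^0)$. The CSHD of $f$ at $x^0$ over $S$ is
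\[
\cshd=(W^\top)^\dagger\varepsilon_f(x^0;S).
\]
\end{df}

\begin{df}[Exact matrix]
The matrix $S$ is \emph{exact} if $\cshd=\diagth$ for every $x^0$ and every polynomial $f$ of degree at most two.
\end{df}

\begin{df}[Coupling graph]
The \emph{support} of a column is the set of indices of its nonzero entries. A column is \emph{lonely} if its support has one element, and \emph{dense} if its support is $[n]$. A matrix is lonely (dense) if all its columns are. The \emph{coupling graph} $G(S)$ has vertex set $[n]$, and distinct vertices $a,b$ are adjacent if $r_ar_b\ne0$. Its number of connected components is denoted by $c(S)$.
\end{df}

Thus the support of each column is a clique of $G(S)$, and $S$ is lonely if and only if $c(S)=n$.

A \emph{Hadamard matrix} of order $m$ is an $m\times m$ matrix $H$ with entries $\pm1$ and $HH^\top=m\Id_m$. Its order is $1$, $2$ or a multiple of $4$, and the Hadamard conjecture states that every multiple of $4$ occurs. A \emph{conference matrix} of order $m\ge2$ is an $m\times m$ matrix $C$ with zero diagonal, off-diagonal entries $\pm1$, and $CC^\top=(m-1)\Id_m$. A conference matrix of order $q+1$ exists for every odd prime power $q$ \cite{Paley}.

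\section{Exact matrices and their error bound}\label{sec:exact}

We first show that the bound proved for lonely matrices in \cite{JB} holds for every exact matrix, and that it cannot be extended further.

\begin{thm}[Criterion and error bound]\label{thm:crit}
The following are equivalent.
\begin{enumerate}[(i)]
\item The matrix $S$ is exact.
\item For every $x^0$ and every $f$ that is $\mathcal{C}^2$ near $x^0$, the CSHD over $hS$ converges to $\diagth$ as $h\to0$.
\item The matrix $W$ has full row rank and
\begin{equation}\label{eq:M}
\langle r_a^2,r_br_d\rangle=\sum_{i=1}^k (s^i_a)^2s^i_bs^i_d=0\qquad\text{for all }a,b,d\in[n]\text{ with }b\ne d.
\end{equation}
\end{enumerate}
Suppose that these hold, that $f$ is $\mathcal{C}^3$ on an open set containing the closed ball $B(x^0;\Delta_S)$, and that $\nabla^3f$ has Lipschitz constant $L_{\nabla^3f}$ on this ball. Then, with $\widetilde W=W/\Delta_S^2$,
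\begin{equation}\label{eq:EB}
\left\Vert\cshd-\diagth\right\Vert\le\left\Vert(\widetilde W^\top)^\dagger\right\Vert\frac{\sqrt k}{12}L_{\nabla^3f}\Delta_S^2 .
\end{equation}
\end{thm}

\begin{proof}
For a symmetric matrix $A$, let $q_A\in\R^k$ have entries $(s^i)^\top As^i$. Then
\[
q_A=W^\top\diag[A]+2\sum_{b<d}A_{bd}\,r_br_d .
\]
For $A=\nabla^2f(x^0)$, we have $\varepsilon_f(x^0;hS)=h^2q_A+o(h^2)$, with no remainder if $f$ is quadratic. Replacing $S$ by $hS$ replaces $W$ by $h^2W$. Hence each of (i) and (ii) says that $(W^\top)^\dagger q_A=\diag[A]$ for every symmetric $A$. This holds if and only if $(W^\top)^\dagger W^\top=\Id_n$ and $(W^\top)^\dagger$ vanishes on $\N$. The first condition says that $W$ has full row rank. Since $\ker (W^\top)^\dagger=\ker W=\D^\perp$, the second is \eqref{eq:M}.

For the error bound, let $A=\nabla^2f(x^0)$ and $\phi(t)=f(x^0+ts^i)$. Entry $i$ of $\varepsilon_f(x^0;S)-q_A$ is
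\[
\phi(1)+\phi(-1)-2\phi(0)-\phi''(0)=\frac12\int_0^1(1-t)^2\left(\phi'''(t)-\phi'''(-t)\right)dt,
\]
which is at most $L_{\nabla^3f}\Delta_S^4/12$ in absolute value. By exactness, the error of the CSHD equals $(W^\top)^\dagger(\varepsilon_f(x^0;S)-q_A)$, and \eqref{eq:EB} follows.
\end{proof}

The proof also shows that if $S$ is not exact, then there is a quadratic function for which the error over $hS$ is nonzero and independent of $h$.

Note that $a$ may equal $b$ or $d$ in \eqref{eq:M}. We will use the criterion in two ways. First, an exact matrix satisfies $\dim\D=n$ and $\D\perp\N$, so
\begin{equation}\label{eq:dim}
k\ge n+\dim\N .
\end{equation}
Second, $\langle r_ar_b,r_ar_d\rangle=\langle r_a^2,r_br_d\rangle$, so
\begin{equation}\label{eq:star}
r_ar_b\perp r_ar_d\qquad\text{whenever }b\ne d .
\end{equation}

\section{The number of directions in an exact matrix}\label{sec:count}

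By \eqref{eq:dim}, it is enough to find many independent vectors in $\N$. They will come from a spanning forest of $G(S)$, which must be chosen with some care.

A total order on $[n]$ is \emph{admissible} if every vertex that is not the first of its component has an earlier neighbour in $G(S)$. The \emph{parent} $p(b)$ of such a vertex $b$ is its earliest neighbour. The pairs $\{p(b),b\}$ form a set $T$ of $n-c(S)$ distinct edges. Any vertex is the first vertex of some admissible order, since each component can be grown from any of its vertices by adding one neighbour at a time.

\begin{lem}\label{lem:forest}
Let $S$ be exact. For every admissible order, the vectors $r_ar_b$ with $\{a,b\}\in T$ are nonzero and pairwise orthogonal.
\end{lem}

\begin{proof}
They are nonzero by the definition of $G(S)$. Consider two distinct edges $\{p(b),b\}$ and $\{p(d),d\}$ of $T$. If they share a vertex, apply \eqref{eq:star}. Suppose that they are disjoint and that $\langle r_{p(b)}r_b,r_{p(d)}r_d\rangle\ne0$. Then some column has all four vertices in its support. In particular $p(d)$ is a neighbour of $b$, so it does not precede $p(b)$. By symmetry, $p(b)$ does not precede $p(d)$. Hence $p(b)=p(d)$, a contradiction.
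\end{proof}

\begin{thm}[Number of directions]\label{thm:count}
Every exact matrix $S\in\R^{n\times k}$ satisfies
\[
k\ge 2n-c(S).
\]
For each $c\in[n]$, equality holds for some exact matrix with $c(S)=c$.
\end{thm}

\begin{proof}
Lemma \ref{lem:forest} gives $\dim\N\ge n-c(S)$, and \eqref{eq:dim} gives the bound. For equality, let $m=n-c+1$ and take the $2n-c$ columns
\[
e^1,\qquad e^1\pm e^j\quad(2\le j\le m),\qquad e^j\quad(m<j\le n).
\]
The coupling graph has $c$ components and $W$ has full row rank. The contributions of $e^1+e^j$ and $e^1-e^j$ to \eqref{eq:M} cancel.
\end{proof}

\begin{cor}\label{cor:pos}
\begin{enumerate}[(i)]
\item A square matrix is exact if and only if it is lonely and invertible.
\item The least number of columns in an exact matrix whose columns positively span $\R^n$ is $\lceil3n/2\rceil$. In particular, an exact minimal positive basis exists if and only if $n\le2$.
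\end{enumerate}
\end{cor}

\begin{proof}
(i) If $S$ is exact and $k=n$, then $c(S)=n$ and $S$ is lonely. It has no zero row, so it is invertible. The converse follows from Theorem \ref{thm:crit}.

(ii) After permuting rows and columns, $S$ is block diagonal with one block $S_j\in\R^{n_j\times k_j}$ for each component of $G(S)$. Each block is exact, so $k_j\ge2n_j-1$. Its columns positively span $\R^{n_j}$, so $k_j\ge n_j+1$. Averaging gives $k_j\ge3n_j/2$, and hence $k\ge 3n/2$.

For the converse, let $R_\theta\in\R^{2\times3}$ have columns $(\cos\theta_i,\sin\theta_i)^\top$, where $\theta_i=\theta+2\pi i/3$. The functions $\cos2t$, $\sin2t$, $\cos4t$ and $\sin4t$ sum to zero over these three angles. It follows that $R_\theta$ satisfies \eqref{eq:M} and that
\begin{equation}\label{eq:hex}
WW^\top=\frac38\bbm3&1\\1&3\ebm .
\end{equation}
Thus $R_\theta$ is exact. Take the block diagonal matrix with $\lfloor n/2\rfloor$ blocks $R_\theta$, and one more block $\bbm1&-1\ebm$ if $n$ is odd. Finally, a minimal positive basis has $n+1$ vectors, and $n+1\ge3n/2$ only if $n\le2$.
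\end{proof}

Next, we describe all matrices attaining the bound. Let $\K$ be the set of supports of the columns of $S$ that are not lonely. For $K\in\K$, let $I_K$ index the columns whose support is exactly $K$, and let $S_K$ be the submatrix with rows $K$ and columns $I_K$.

\begin{df}[Blocks]
The submatrix $S_K$ is a \emph{Hadamard block} if $S_K=\Lambda H$, where $\Lambda$ is a positive diagonal matrix and $H$ is a Hadamard matrix. It is a \emph{triple block} if it is an exact $2\times3$ matrix. The \emph{incidence graph} of $S$ is the bipartite graph on $[n]\cup\K$ in which $a$ is adjacent to $K$ when $a\in K$.
\end{df}

The incidence graph has $n+|\K|$ vertices, $\sum_K|K|$ edges and $c(S)$ components. It is therefore a forest if and only if
\begin{equation}\label{eq:forest}
\sum_{K\in\K}(|K|-1)=n-c(S).
\end{equation}

We need the following case of the uniqueness of diagonal matrix scalings, a principle due to Sinkhorn \cite{Sink}. A short proof is included.

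\begin{lem}\label{lem:scale}
Let $K$ be a finite set with $|K|\ge3$, and let $\mu_{ab}>0$ for all distinct $a,b\in K$. Then the system
\[
x_a\sum_{b\in K\setminus\{a\}}\mu_{ab}x_b=1,\qquad a\in K,
\]
has at most one positive solution.
\end{lem}

\begin{proof}
Let $x$ and $y$ be positive solutions. Set $t_a=y_a/x_a$ and $Q_{ab}=x_a\mu_{ab}x_b>0$. For every $a$, we have $\sum_{b\ne a}Q_{ab}=1$ and $t_a\sum_{b\ne a}Q_{ab}t_b=1$. Let $t_a$ be a smallest and $t_d$ a largest entry of $t$, with $a\ne d$. Then
\[
1=t_a\sum_{b\ne a}Q_{ab}t_b\le t_at_d\le t_d\sum_{b\ne d}Q_{db}t_b=1 .
\]
Both inequalities are equalities. So any third index $b$ satisfies $t_b=t_d$ and $t_b=t_a$. Hence $t$ is constant, and $t_at_d=1$ gives $t=\one$.
\end{proof}

\begin{thm}[The case of equality]\label{thm:class}
The matrix $S\in\R^{n\times k}$ is exact with $k=2n-c(S)$ if and only if $W$ has full row rank and the following hold.
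\begin{enumerate}[(a)]
\item The incidence graph of $S$ is a forest.
\item Each $S_K$ is a Hadamard block or a triple block.
\item There are exactly $n-\eta-2\tau$ lonely columns, where $\eta$ and $\tau$ are the numbers of Hadamard blocks and triple blocks.
\end{enumerate}
\end{thm}

\begin{proof}
Write $c=c(S)$. If (a) and (b) hold, then by \eqref{eq:forest} the number of columns that are not lonely is
\[
\sum_{K\in\K}(|K|-1)+\eta+2\tau=n-c+\eta+2\tau .
\]
So, given (a) and (b), condition (c) is equivalent to $k=2n-c$. Lonely columns contribute nothing to the sums in \eqref{eq:M}, and the contribution of a block of either type is zero. This proves that the conditions are sufficient.

Now let $S$ be exact with $k=2n-c$. Then $W$ has full row rank, and it remains to prove (a) and (b). By \eqref{eq:dim} and Lemma \ref{lem:forest}, we have $\dim\N=n-c$ and $\R^k=\D\oplus\N$. Moreover, \emph{every} admissible order gives an orthogonal basis $\{r_ar_b:\{a,b\}\in T\}$ of $\N$. Let $\pi_i$ be the $i$th diagonal entry of the orthogonal projection onto $\N$, and put $\mu_{ab}=\Vert r_ar_b\Vert^{-2}$ for each edge $\{a,b\}$ of $G(S)$. For every admissible order,
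\begin{equation}\label{eq:lev}
\pi_i=\sum_{\{a,b\}\in T}\mu_{ab}W_{ai}W_{bi}.
\end{equation}

\emph{Step 1: comparing orders.} Let $K\in\K$ and $i\in I_K$. Only the edges of $T$ inside $K$ contribute to \eqref{eq:lev}. Let $a$ be the first vertex of $K$ in the given order. The parent of $a$, if there is one, is not in $K$. Every other $b\in K$ is adjacent to $a$, so either $p(b)=a$ or $p(b)\notin K$. Therefore
\[
\pi_i\le W_{ai}\sum_{b\in K\setminus\{a\}}\mu_{ab}W_{bi},
\]
with equality if and only if $p(b)=a$ for all $b\in K\setminus\{a\}$. Equality does hold for an order that starts with $a$, and such an order exists for each $a\in K$. Since $\pi_i$ does not depend on the order, we obtain
\begin{equation}\label{eq:sink}
\pi_i=W_{ai}\sum_{b\in K\setminus\{a\}}\mu_{ab}W_{bi}\qquad\text{for all }a\in K\text{ and }i\in I_K .
\end{equation}
It follows that equality holds for every order. In other words:
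\begin{quote}
$(*)$ In every admissible order, the first vertex of $K$ is the parent of all other vertices of $K$, and $T$ has exactly $|K|-1$ edges inside $K$.
\end{quote}

\emph{Step 2: proof of (a).} Suppose that distinct sets $K,K'\in\K$ share two vertices $b$ and $d$. Exchanging $K$ and $K'$ if necessary, choose $v\in K\setminus K'$. In an admissible order that starts with $v$, we have $p(b)=p(d)=v\notin K'$. At least one of $b$ and $d$ is not the first vertex of $K'$, which contradicts $(*)$ for $K'$. Hence every edge of $G(S)$ lies in exactly one member of $\K$. Counting the $n-c$ edges of $T$ by means of $(*)$ gives \eqref{eq:forest}.

\emph{Step 3: the size of a block.} Fix $K\in\K$ and let $W_K=S_K\odot S_K$. Let $b\ne d$. If $b,d\in K$, then $r_br_d$ vanishes outside $I_K$ by Step 2. Otherwise, $r_br_d$ vanishes on $I_K$. Hence $S_K$ satisfies \eqref{eq:M}.

Restrict all vectors to the entries in $I_K$. This maps $\D$ onto the row space of $W_K$, and maps $\N$ onto a subspace orthogonal to that row space. Since $\R^k=\D\oplus\N$, the two images together span $\R^{I_K}$. Among the basis vectors of $\N$ given by $T$, exactly $|K|-1$ are supported in $I_K$, and the others restrict to zero. Therefore
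\begin{equation}\label{eq:size}
|I_K|=|K|-1+\rank W_K .
\end{equation}

\emph{Step 4: proof of (b).} Suppose that $|K|\ge3$. By \eqref{eq:sink}, for each $i\in I_K$ the positive vector $(W_{ai}/\sqrt{\pi_i})_{a\in K}$ solves the system in Lemma \ref{lem:scale}. These vectors therefore coincide, and $\rank W_K=1$. Consequently, $\rank W_K\ge 2$ is possible only if $|K|=2$. In that case \eqref{eq:size} gives $|I_K|=3$, and $S_K$ is a triple block.

It remains to treat the case $\rank W_K=1$. By \eqref{eq:size}, the matrix $S_K$ is square. It has no zero entry, so $S_K=\Lambda H\Gamma$, where $\Lambda$ and $\Gamma$ are positive diagonal matrices and $H$ has entries $\pm1$. Condition \eqref{eq:M} says that $H\Gamma^4H^\top$ is diagonal, and each of its diagonal entries equals $\tr\Gamma^4$. Thus $H\Gamma^2/\sqrt{\tr\Gamma^4}$ is a square matrix with orthonormal rows. Its columns must then have norm one, which gives $|K|\,\Gamma_{ii}^4=\tr\Gamma^4$ for every $i$. So $\Gamma$ is a multiple of the identity, and $H$ is a Hadamard matrix.
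\end{proof}

\begin{cor}\label{cor:had}
Let $n\ge3$. An exact matrix with at least one dense column has at least $2n-1$ columns. Up to the order of the columns, those with exactly $2n-1$ columns are the matrices
\[
S=\bbm\Lambda H&E\ebm,
\]
where $\Lambda$ is a positive diagonal matrix, $H$ is a Hadamard matrix of order $n$, and $E\in\R^{n\times(n-1)}$ is lonely with rank $n-1$.
\end{cor}

\begin{proof}
A dense column gives $c(S)=1$ and $[n]\in\K$. If $k=2n-1$, then \eqref{eq:forest} forces $\K=\{[n]\}$. Since $n\ge3$, the only block is a Hadamard block, and there are $n-1$ lonely columns. For a matrix of this form, all the columns of $W$ that come from $\Lambda H$ equal the positive vector $\Lambda^2\one$. Hence $W$ has full row rank if and only if $E$ has rank $n-1$. Apply Theorem \ref{thm:class}.
\end{proof}

Thus, if $n\ge3$ is not a multiple of $4$, then a single dense direction forces $k\ge2n$. The statement that $k=2n-1$ is possible with a dense direction for every multiple $n$ of $4$ is equivalent to the Hadamard conjecture.

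\section{Dense exact matrices}\label{sec:dense}

The matrices in Corollary \ref{cor:had} still use $n-1$ lonely columns. We now require every direction to move every coordinate. Let $\kappa(n)$ be the least number of columns in a dense exact matrix with $n$ rows.

The lower bound needs only two rows without zeros. The quadratic relation used in its proof is a familiar device from Castelnuovo's lemma on points that lie on many quadrics \cite{GH}. Here it is combined with the orthogonality relations \eqref{eq:star}.

\begin{thm}[Lower bound for dense matrices]\label{thm:denselow}
Let $S\in\R^{n\times k}$ be exact, and suppose that two of its rows have no zero entry. Then
\[
k\ge\left\lceil\frac{5n}{2}\right\rceil-2 .
\]
\end{thm}

\begin{proof}
Let these rows be $r_1$ and $r_2$. No row of $S$ is zero, so for $3\le a\le n$ we may define
\[
u_a=\frac{r_1r_a}{\Vert r_1r_a\Vert},\qquad v_a=\frac{r_2r_a}{\Vert r_2r_a\Vert}.
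\]
By \eqref{eq:star}, the vectors $u_a$ are orthonormal, the vectors $v_a$ are orthonormal, and $u_a\perp v_a$ for each $a$. All of them are orthogonal to the nonzero vector $r_1r_2$. Let
\[
\Z=\spn\{u_3,\dots,u_n\}\cap\spn\{v_3,\dots,v_n\}.
\]
Then $\dim\N\ge1+2(n-2)-\dim\Z$, so \eqref{eq:dim} gives $k\ge3n-3-\dim\Z$. It suffices to show that $2\dim\Z\le n-2$. We may assume that $\Z\ne\{0\}$.

Every $z\in\Z$ can be written as $z=r_1x=r_2y$, where
\[
x=\sum_{a\ge3}\alpha_ar_a,\quad y=\sum_{a\ge3}\beta_ar_a,\quad
\alpha_a=\frac{\langle z,u_a\rangle}{\Vert r_1r_a\Vert},\quad
\beta_a=\frac{\langle z,v_a\rangle}{\Vert r_2r_a\Vert}.
\]
Write a second vector $z'\in\Z$ in the same way, using primes. Then
\[
r_1r_2(xy'-x'y)=zz'-z'z=0 .
\]
Since $r_1r_2$ has no zero entry, $xy'-x'y=0$. Expanding the products shows that
\[
\sum_{a\ge3}(\alpha_a\beta'_a-\alpha'_a\beta_a)\,r_a^2\in\D\cap\N=\{0\}.
\]
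The vectors $r_a^2$ are linearly independent, so every coefficient vanishes. That is,
\begin{equation}\label{eq:minor}
\langle z,u_a\rangle\langle z',v_a\rangle=\langle z',u_a\rangle\langle z,v_a\rangle\qquad\text{for all }z,z'\in\Z\text{ and }a\ge3 .
\end{equation}

Let $P$ be the orthogonal projection onto $\Z$. Taking $z=Pu_a$ and $z'=Pv_a$ in \eqref{eq:minor} gives equality in the Cauchy--Schwarz inequality for $Pu_a$ and $Pv_a$. Hence both are multiples of a single unit vector $w_a\in\Z$. Since $u_a$ and $v_a$ are orthonormal, Bessel's inequality yields
\[
\Vert Pu_a\Vert^2+\Vert Pv_a\Vert^2=\langle w_a,u_a\rangle^2+\langle w_a,v_a\rangle^2\le1 .
\]
Each of the two orthonormal families spans a space containing $\Z$, so
\[
\sum_{a\ge3}\Vert Pu_a\Vert^2=\sum_{a\ge3}\Vert Pv_a\Vert^2=\dim\Z .
\]
Summing the previous inequality over $a$ gives $2\dim\Z\le n-2$.
\end{proof}

Condition \eqref{eq:M} consists of $n^2(n-1)/2$ equations in the $nk$ entries of $S$. Nevertheless, it has dense solutions of full rank with $k$ linear in $n$.

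\begin{thm}[A dense exact matrix]\label{thm:denseup}
Let $C$ be a conference matrix of order $m$. Then
\[
S=\bbm 112^{1/4}\,(C-2\Id_m)&\ 33^{1/4}\,(C+3\Id_m)&\ 625^{1/4}\left(C+\tfrac15\Id_m\right)\ebm\in\R^{m\times3m}
\]
is dense and exact. So is the matrix formed by any $n\ge1$ of its rows.
\end{thm}

\begin{proof}
Let $(\omega_1,\omega_2,\omega_3)=(112,33,625)$ and $(t_1,t_2,t_3)=(-2,3,\frac15)$. Direct computation gives
\[
\sum_j\omega_j=\sum_j\omega_jt_j^2=770,\qquad \sum_j\omega_jt_j=\sum_j\omega_jt_j^3=0 .
\]
In particular,
\begin{equation}\label{eq:quad}
\sum_j\omega_j(t_j^2-1)\,\ell(t_j)=0\qquad\text{for every polynomial }\ell\text{ of degree at most }1 .
\end{equation}
Let $X(t)=C+t\Id_m$. It has no zero entry when $t\ne0$, so $S$ is dense. We have $X(t)_{al}^2=1+(t^2-1)\delta_{al}$, where $\delta_{al}$ is the Kronecker delta. Hence, for $b\ne d$,
\begin{align*}
\sum_{l=1}^mX(t)_{al}^2X(t)_{bl}X(t)_{dl}
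&=\left(X(t)X(t)^\top\right)_{bd}+(t^2-1)X(t)_{ba}X(t)_{da}\\
&=t\,(C_{bd}+C_{db})+(t^2-1)X(t)_{ba}X(t)_{da}.
\end{align*}
At most one of $b$ and $d$ equals $a$, so $X(t)_{ba}X(t)_{da}$ has degree at most $1$ in $t$. Set $t=t_j$, multiply by $\omega_j$, and sum over $j$. The left side becomes $\langle r_a^2,r_br_d\rangle$. The right side becomes zero, by $\sum_j\omega_jt_j=0$ and \eqref{eq:quad}. This proves \eqref{eq:M}.

The first $m$ columns of $W$ form the invertible matrix $\sqrt{112}\,(\one\one^\top+3\Id_m)$, so $W$ has full row rank. Deleting rows of $S$ preserves density, condition \eqref{eq:M} and the full row rank of $W$.
\end{proof}

\begin{cor}\label{cor:kappa}
Let $n\ge2$, and let $q$ be the least odd prime power with $q\ge n-1$. Then
\[
\left\lceil\frac{5n}2\right\rceil-2\le\kappa(n)\le3(q+1)=3n+o(n).
\]
\end{cor}

\begin{proof}
Combine Theorems \ref{thm:denselow} and \ref{thm:denseup} with Paley's conference matrix of order $q+1$. The prime number theorem gives $q=n+o(n)$.
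\end{proof}

\section{Examples}\label{sec:ex}

We begin with the four sample sets of \cite{CT}, which are the ones tested in \cite{JB}.

\begin{ex}[The standard sample sets]
Let $n\ge2$. The coordinate basis is exact. The regular basis is square and not lonely, so it is not exact by Corollary \ref{cor:pos}. By the same corollary, neither the coordinate minimal positive basis $\bbm\Id_n&-\one\ebm$ nor the regular minimal positive basis is exact for $n\ge3$, and no rotation or rescaling of their directions can repair this. For $n=2$, the coordinate minimal positive basis has $\langle r_1^2,r_1r_2\rangle=1$ and is not exact. The regular one is $R_\theta$ with $\theta=-\pi/12$, up to the order of the columns, and it is exact. This explains the different behaviour observed in $\R^2$ and $\R^3$.

For the Rosenbrock function $f(y)=(1-y_1)^2+100(y_2-y_1^2)^2$, the error over $hR_{-\pi/12}$ can be found in closed form. With $A=\nabla^2f(x^0)$, we have $\varepsilon_f(x^0;hR_{-\pi/12})=h^2q_A+200h^4r_1^4$. Using \eqref{eq:hex} and $Wr_1^4=\frac1{16}(15,3)^\top$, the error at any point $x^0$ is
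\[
200h^2(WW^\top)^{-1}Wr_1^4=h^2\bbm175\\-25\ebm .
\]
At $x^0=(1.1,\,1.1^2+10^{-5})^\top$ with $h=10^{-3}$, this gives the relative error $1.78\times10^{-7}$ found in \cite[Table 1]{JB}. It also shows that the two limits as $h\to0$ listed for this basis in \cite[Table 2]{JB} should be $0$.
\end{ex}

\begin{ex}[A Hadamard sample set]
Let $H$ be a Hadamard matrix of order $n$, and let $S=h\bbm H&e^1&\cdots&e^{n-1}\ebm$. This matrix is exact and changes each coordinate by at most $h$. If the function values carry independent errors of variance $\sigma^2$, then the GCSG has covariance $\frac{\sigma^2}2(SS^\top)^{-1}$. Since $SS^\top\succeq nh^2\Id_n$, the variance of each entry is at most $1/n$ times its value for $h\Id_n$. This is the classical gain of a weighing design. By Theorem \ref{thm:count}, no smaller sample set with a connected coupling graph gives a convergent CSHD.
\end{ex}

\begin{ex}[Dimensions two and three]
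For generic $\theta$ the matrix $R_\theta$ is dense, so $\kappa(2)=3$. In $\R^3$, take one vertex from each of the six antipodal pairs of a regular icosahedron inscribed in the unit sphere. The twelve vertices form a spherical $5$-design \cite{DGS}: every polynomial of degree at most $5$ has the same average over them as over the sphere. Hence, in any orientation, \eqref{eq:M} holds and $WW^\top=\frac25(2\Id_3+\one\one^\top)$. A generic orientation is dense, so $\kappa(3)=6$. Theorem \ref{thm:denselow} is therefore sharp for $n=2$ and $n=3$.
\end{ex}

\section{Conclusion}\label{sec:conc}

A sample set does not have to be lonely for the CSHD to be $\mathcal{O}(\Delta_S^2)$ accurate, but each coordinate joined to a connected group raises the minimum number of directions by one. Table \ref{tab} collects the results. A matrix with $k$ columns uses $2k+1$ function values.

\begin{table}[ht]
\caption{\textbf{Least number of columns in an exact matrix}}\label{tab}
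\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Requirement on $S$}&\textbf{Least $k$}\\ \hline
None&$n$, attained only by lonely matrices\\ \hline
Positive spanning set&$\lceil3n/2\rceil$\\ \hline
$G(S)$ has $c$ components&$2n-c$\\ \hline
A dense column, $n\ge3$&$2n-1$ if $n$ is a Hadamard order, else $\ge2n$\\ \hline
All columns dense, $n\ge2$&between $\lceil5n/2\rceil-2$ and $3n+o(n)$\\ \hline
\end{tabular}
\end{table}

These lower bounds concern the CSHD, and not every formula that could be built from the same function values. For example, one can recover the diagonal from $\bbm\Id_n&-\one\ebm$ by discarding the last column.

We have not closed the gap between the constants $5/2$ and $3$ in Corollary \ref{cor:kappa}, and we expect that $\kappa(n)/n\to3$. It would also be useful to find, among dense exact matrices of linear size, those that minimize the constant in \eqref{eq:EB}.

\end{document}
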